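# Turing Completeness of Fixed-Precision Transformers without Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Turing completeness is a basic measure of what transformers can compute with a chain of thought. In existing proofs, the precision, the size, or the positional encoding of the model depends on the length of the simulated computation. A model running on a computer has fixed weights in a fixed number format, and such models have been regarded as too weak to be Turing complete. We show that this depends on the order in which attention adds its terms. If a sum of $t$ terms is evaluated in blocks of size $\lceil\sqrt t\rceil$, then every Turing machine is simulated, on inputs of all lengths, by one transformer with a single softmax head and no positional encoding. Every operation is rounded as in the IEEE 754 standard. The simulation takes quadratically many tokens, so polynomially long chains of thought give exactly $\mathsf P$. Under a condition on the softmax normalizer, we also prove Turing completeness for pairwise summation and, with padded prompts, for a general class of orders. In contrast, left-to-right summation gives only regular languages. The results cover bfloat16 and the single- and double-precision formats.

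## 1 Introduction

A central question in the theory of language models is which computations a transformer can carry out by generating intermediate tokens. Transformers with unbounded precision are Turing complete [14], even without positional encoding [1], and recent work extends this to softmax attention [7, 18]. With logarithmic precision, polynomially many tokens give exactly $\mathsf P$ [11]. The precision can be reduced further if the width, or both width and depth, grow logarithmically [10, 2]. None of these results applies to one model in one finite number format.

Much less is known about such a fixed model; see [3, 15] for recent treatments. Pérez et al. [14] observed that their transformers are not Turing complete at fixed precision. The closest positive results are due to Li and Wang [8, 9], who use the context as a queue and obtain Turing completeness with constantly many parameter bits. Their positional encoding, however, is built from the space bound of the simulated machine and must be changed as that bound grows. They ask how to proceed when the bound is unknown [9]. This leaves the following problem: *can a single transformer of fixed size and precision, with a standard positional encoding or none, be Turing complete?*

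The problem is not fully specified until one says how attention adds its terms, because floating-point addition is not associative. Li et al. [10] analyze left-to-right summation as a finite automaton and leave tree-shaped summation for future work. Numerical software also uses blocked and pairwise summation [5], and decoding kernels split the context into chunks [4]. Rounding can reveal such an order [17]. For a fixed sequence length, it can also reveal the order of the tokens to an attention layer without positional encoding [12].

We show that rounding can act as a read head on a context of unbounded length. For example, $1020$, $1024$, and $1032$ are consecutive numbers in bfloat16. For both $a=1020$ and $a=1024$, rounded addition and subtraction give
$$(a\oplus9)\ominus9=1024,\qquad (a\oplus11)\ominus11=1020,\qquad a\oplus(9\ominus9)=a\oplus(11\ominus11)=a.$$
A cancelling pair therefore overwrites one bit when a bracket separates its two terms, and has no effect otherwise. If the brackets move as the context grows, they scan the earlier tokens.

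### 1.1 Summary of contribution

Our first results concern transformers with one attention head and no positional encoding. To our knowledge, they are the first Turing completeness results at fixed size and precision that use no positional encoding.

- Theorem 2 treats blocked summation. It simulates $T$ steps of a Turing machine on an input of length $n$ with $O(n^2+T^2)$ tokens. Nothing in the model depends on $n$ or $T$. Corollary 3 deduces an exact characterization of $\mathsf P$.
- Theorem 4 proves Turing completeness under pairwise summation. With padded prompts, it covers every order whose top-level split moves steadily through the context. Splitting the sum once into two halves is enough.

Our next results allow the clipped relative position bias of T5 [16].

- Theorem 6 shows that, under pairwise summation, two bias values suffice to simulate time $T$ and space $S$ with $O(TS)+n^{O(1)}$ tokens. This matches the slowdown per step of [8] without knowledge of $S$.
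- Theorem 7 shows that the order is essential. Under left-to-right summation, every transformer accepts a regular language. Under a tree whose brackets do not move, no transformer recognizes palindromes.

The positive results assume Condition 1 on the softmax normalizer. It holds automatically when the blocked order is used for both attention sums. If both sums are pairwise and overflow produces infinity, our guarantee covers contexts of up to $2^{124}$ tokens in bfloat16 (Remark 8).

### 1.2 Organization

Section 2 defines the model. Sections 3 and 4 state the results without and with position bias, and Sections 5 and 6 prove them. Section 7 discusses their scope, and Section 8 concludes.

## 2 Problem setup and notations

### 2.1 Notations

For integers $l<r$, we write $(l,r]=\{l+1,\dots,r\}$. The largest odd divisor of $k$ is $\mathrm{odd}(k)$. Turing machines are deterministic and have one tape, infinite to the right. On an input of length $n\ge1$, we write $T$ for the running time and $S\ge n$ for the space used. Constants in $O(\cdot)$ may depend on the machine.

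### 2.2 Floating-point arithmetic

Let $\mathbb F$ be the binary format with $p$ fraction bits and $q$ exponent bits, including subnormal numbers [6]. Put $e_{\min}=2-2^{q-1}$. The smallest and largest positive elements of $\mathbb F$ are
$$\eta=2^{e_{\min}-p},\qquad \Omega=(2-2^{-p})\,2^{1-e_{\min}}.$$
We assume $q\ge5$ and $q-1\le p\le2^{q-2}-4$. This holds for bfloat16, single precision, and double precision, where $(p,q)=(7,8)$, $(23,8)$, and $(52,11)$. It implies
$$p\ge4,\qquad 2^{2p+4}\eta\le2^{-p-2}.\tag{1}$$

The map $\mathrm{fl}$ rounds to the nearest element of $\mathbb F$, with any fixed rule for ties. It is monotone. The symbols $\oplus,\ominus,\otimes,\oslash$ denote the rounded operations. For every integer $k$ with $|k|\le2^{p+1}$, both $k$ and $k\eta$ belong to $\mathbb F$. Throughout, $N=2^{p+3}$. In units of $\eta$, the following are consecutive elements of $\mathbb F$:
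$$N-12,\quad N-8,\quad N-4,\quad N,\quad N+8,\quad N+16,\quad N+24.\tag{2}$$

### 2.3 Summation orders

A *summation order* assigns to each $t$ a binary tree of intervals. The root is $(0,t]$, and a node $(l,r]$ with $r-l\ge2$ has two children $(l,s]$ and $(s,r]$. The leaf $(i-1,i]$ holds the $i$-th term. Every other node holds the rounded sum of its children. For $t\ge2$, we denote the split point of the root by $m(t)$.

A *two-level* order cuts $(0,t]$ into consecutive chunks, sums each chunk from left to right, and adds the chunk totals from left to right. We use three such orders.

- The *left-to-right* order has a single chunk.
- The *$K$-split* order, for fixed $K\ge2$, cuts at $\lfloor kt/K\rfloor$ for $0<k<K$ and ignores empty chunks.
- The *blocked* order uses chunks of size $\lceil\sqrt t\rceil$, with the incomplete chunk first. This size minimizes the usual error bound for two-level sums, up to integer rounding [5].

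We also use two recursive orders. The *pairwise* order gives a node of size $k$ a left child of size $\lfloor k/2\rfloor$. The *aligned* order gives it a left child whose size is the largest power of two below $k$.

An order is *sliding* if
$$m(t+1)-m(t)\in\{0,1\}\ \text{ for all }t\ge2,\qquad m(t)\to\infty,\qquad t-m(t)\to\infty.$$
The $K$-split, blocked, and pairwise orders are sliding. For $t\ge3$, their root splits are $\lfloor(K-1)t/K\rfloor$, $t-\lceil\sqrt t\rceil$, and $\lfloor t/2\rfloor$. The left-to-right and aligned orders are not sliding.

### 2.4 Transformers

A transformer has a finite vocabulary, a token embedding, finitely many blocks, and a linear output layer. It generates the token with the largest logit. Each block applies zero or more causal attention heads and then a position-wise two-layer ReLU network, both with residual connections. As in [8, 10], we omit layer normalization. All parameters lie in $\mathbb F$, and all operations are rounded. Sums whose length does not depend on the context may use any fixed order.

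Given queries $\mathbf q_i$, keys $\mathbf k_i$, and values $\mathbf v_i$, a head computes the following at position $t$:
$$s_i=\langle\mathbf q_t,\mathbf k_i\rangle\oplus\pi_{\min\{t-i,D\}},\qquad E_i=\mathrm{fl}\big(\exp(s_i\ominus\mu)\big),$$
$$Z=\bigoplus_{i\le t}E_i,\qquad \mathbf o_t=\bigoplus_{i\le t}\,(E_i\oslash Z)\otimes\mathbf v_i.$$
The parameters $\pi_0,\dots,\pi_D$ form a clipped relative position bias. A transformer has *no positional encoding* if they are all zero. Unless stated otherwise, "the order" means the order of the sum $\mathbf o_t$.

We consider two implementations of softmax. In the *IEEE softmax*, $\mu=\max_i s_i$ and overflow produces $\pm\infty$. In the *saturating softmax*, which follows [10], $\mu=0$ and overflow produces $\pm\Omega$. Our positive results assume the following.

**Condition 1.** Either the softmax is the IEEE softmax and $Z$ is summed in a two-level order, or the softmax is saturating and $Z$ is summed in any order.

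### 2.5 Turing completeness

Let $P=\{0,1,\square,\diamond,\triangleright,\triangleleft\}$, where $\square$ is a padding symbol. We write a word $x\in\{0,1,\square\}^n$ as
$$z_1\cdots z_{t_0}=\triangleright\,\diamond\,x_1\diamond x_2\diamond\cdots\diamond x_n\diamond\triangleleft,\qquad t_0=2n+3.$$
The *prompt* of $x$ consists of the tokens $(z_{i-1},z_i)$ for $1\le i\le t_0$, where $z_0=*$ is a reserved symbol. Thus each letter $x_i$ is spelled by the two tokens $(\diamond,x_i)$ and $(x_i,\diamond)$, between a fixed header and a fixed end token.

Some tokens are accepting and some are rejecting. Generation stops at the first such token. A transformer *simulates* a Turing machine $M$ if, on the prompt of every binary word $x$, it accepts, rejects, or runs forever exactly as $M$ does on $x$. The context is never truncated or edited.

## 3 Expressive power without positional encoding

We first describe the access to the context that rounding provides, and then use it to simulate Turing machines. The proofs are in Section 5.

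### 3.1 Sampling machines

Fix an order, and define
$$L_t=\{r:(0,r]\text{ is a node of the }t\text{-th tree}\}.$$
The two largest elements of $L_t$ are $m(t)$ and $t$. Let $\Sigma\supset P$ be a finite alphabet with $*\notin\Sigma$. For a sequence $z_1,\dots,z_t\in\Sigma$ and a set $A\subseteq\Sigma$, let $\mathrm{left}_A(t)$ be the symbol $z_s$ at the largest $s\in L_t$ with $z_s\in A$. If there is no such $s$, put $\mathrm{left}_A(t)=\bot$.

A *sampling machine* extends the symbols of a prompt by a fixed rule. In step $t\ge t_0$, it computes $z_{t+1}\in\Sigma\setminus P$ from the lookups $(\mathrm{left}_A(t))_{A\subseteq\Sigma}$. It stops at an accepting or rejecting symbol. Since $\mathrm{left}_\Sigma(t)=z_t$, it can keep a finite control in the symbols it generates.

**Lemma 1.** *For every sampling machine, there is a transformer with one attention head in total and no positional encoding that generates the tokens $(z_t,z_{t+1})$ of its runs. The same transformer works for every order.*

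In exact arithmetic, the output of such a transformer would depend only on the last token and the multiset of earlier tokens. The positions in $L_t$ become visible through rounding alone.

### 3.2 Blocked summation results

**Theorem 2.** *For every Turing machine $M$, there is a transformer with one attention head and no positional encoding that simulates $M$ under the blocked order. If $M$ halts after $T$ steps on an input of length $n$, the transformer generates $O(n^2+T^2)$ tokens.*

The blocked order is two-level. Theorem 2 therefore holds at all lengths with the IEEE softmax and the same order in both attention sums. Taking $M$ universal gives one bfloat16 transformer whose halting problem is undecidable. We also obtain the characterization of [11] with constant precision in place of logarithmic precision.

**Corollary 3.** *Under the blocked order, transformers without positional encoding accept exactly the recursively enumerable languages. With polynomially many generated tokens, they decide exactly the languages in $\mathsf P$.*

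For the upper bounds here and in Theorem 6, $Z$ is summed in one of the five named orders of Section 2.3.

### 3.3 Results for other sliding orders

**Theorem 4.** *Let $M$ be a Turing machine. Each of the following is achieved by a transformer with one attention head and no positional encoding.*

1. *It simulates $M$ under the pairwise order.*
2. *Under every sliding order, it behaves on the prompt of $\square^kx$ as $M$ does on $x\in\{0,1\}^n$, provided the prompt length $t_0=2(k+n)+3$ satisfies $t_0-m(t_0)\ge2n+1$.*

The required padding depends on $n$ and the order, but not on the time or space used by $M$. For the $K$-split order, $k=K(n+1)$ suffices.

## 4 Expressive power with relative position bias

The proofs of the results in this section are in Section 6.

### 4.1 Pairwise summation results

In the first part of Theorem 4, every simulated step roughly doubles the context. To avoid this, we read positions close to the end of the context. Define
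$$R_t=\{t\}\cup\{l\ge1:(l,t]\text{ is a node of the }t\text{-th tree}\},$$
and define $\mathrm{right}_A(t)$ like $\mathrm{left}_A(t)$, with $R_t$ in place of $L_t$. A *two-sided* sampling machine may use both kinds of lookup.

**Lemma 5.** *Lemma 1 extends to two-sided sampling machines if we add a second head, in the same layer, with a position bias clipped at $D=1$.*

This bias only distinguishes the current position from all earlier ones.

**Theorem 6.** *For every Turing machine $M$, there is a transformer with two attention heads and $D=1$ that simulates $M$ under the pairwise order. On a halting input, it generates $O(TS)+n^{O(1)}$ tokens. Hence such transformers decide exactly the languages in $\mathsf P$ with polynomially many tokens.*

### 4.2 Left-to-right and aligned summation results

The next theorem applies the automaton view of rounded sums from [10] to a fixed transformer. It allows any number of blocks and heads, any clipped bias, either softmax, and chains of thought of any length.

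**Theorem 7.** *If all attention sums are evaluated from left to right, every transformer accepts a regular language. If each attention sum uses the left-to-right or the aligned order, no transformer accepts exactly the binary palindromes.*

Thus the same weights can accept an undecidable language under one order and a regular language under another.

**Remark 8.** Condition 1 excludes the IEEE softmax with a pairwise normalizer. In that case our transformers still generate the intended tokens while $t\le2^{-e_{\min}-2}$, which is $2^{124}$ for bfloat16 and single precision. We verify this after Lemma 9, and make no claim beyond that length for this implementation.

## 5 Proofs of results without positional encoding

### 5.1 Technical lemmas

**Lemma 9.** *Under Condition 1, there are $\alpha,\beta\in\mathbb F$ with the following property for every $t$. If one score is $\alpha$ and all others are $\beta$, then the corresponding weights $E_i\oslash Z$ are $1$ and $\eta$.*

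*Proof.* Consider the IEEE softmax. Take $\alpha=0$ and an integer $\beta$ with $\eta/2<e^\beta<3\eta/2$, which exists because $\ln3>1$. Then $\beta<0$ and $|\beta|<p+1-e_{\min}<2^q\le2^{p+1}$, so $\beta\in\mathbb F$. One $E_i$ equals $1$ and the others equal $\eta$.

A left-to-right sum of nonnegative terms, each at most $2^k\eta$, never exceeds $2^{k+p+2}\eta$. This follows from monotonicity and $2^{k+p+2}\eta\oplus2^k\eta=2^{k+p+2}\eta$. Apply it with $k=0$ within chunks and with $k=p+2$ across chunks. By (1), every node that avoids the term $1$ has value at most $2^{-p-2}$. Adding such a value to $1$ gives $1$. Hence $Z=1$.

For the saturating softmax, take $\alpha=\Omega$. One $E_i$ then equals $\Omega$, so $Z=\Omega$ in every order. Choose an integer $\beta$ with $0.53\le e^\beta/(\eta\Omega)<0.53e<1.45$. Since $2^{1-p}<\eta\Omega<2^{2-p}$, we have $2^{-p}<e^\beta<1$. Thus $\beta\in\mathbb F$, and rounding $e^\beta$ has relative error at most $2^{-p-1}\le1/32$. It follows that $\mathrm{fl}(e^\beta)/\Omega$ lies strictly between $\eta/2$ and $3\eta/2$, so it rounds to $\eta$. ∎

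For Remark 8, note that a node of height $h$ whose terms all equal $\eta$ has value at most $2^h\eta$. In a pairwise tree with $t\le2^{-e_{\min}-2}$, this is at most $2^{-p-2}$, so again $Z=1$. Condition 1 is used only through Lemma 9.

The next lemma uses the technique of [13]: clamping the input lets ReLU units compute an exact indicator in floating-point arithmetic.

**Lemma 10.** *Suppose a hidden vector consists of the one-hot code of the current token, numbers $o_1,\dots,o_J\in\mathbb F\cap[-32,32]$, and sufficiently many zeros. Blocks without attention can then make the next token any prescribed function of the current token and the bits $\mathbf 1[o_j\ge N\eta]$.*

*Proof.* By (2), $o_j<N\eta$ implies $o_j\le(N-4)\eta$. Therefore
$$\mathrm{ReLU}\big(4\eta\ominus\mathrm{ReLU}(N\eta\ominus o_j)\big)=4\eta\cdot\mathbf 1[o_j\ge N\eta].$$
Multiplying by $2^{p-2}$ and then by $2^{-e_{\min}}$ gives the bit exactly. For bits $a,a'$, the gate $\mathrm{ReLU}(1-a-a')$ computes NOR exactly in any order. A circuit of these gates computes the one-hot code of the next token. Each block writes one layer of gates into unused coordinates, and the output layer reads the final code. ∎

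We encode a configuration of a Turing machine as a word of *cells*. A cell holds a tape letter, the machine state if the head is there, and flags marking the first and last cells. Let $F$ perform one machine step, except that it leaves the word unchanged if the machine has halted or the head is on the last cell. Each cell of $F(u)$ depends only on the same cell of $u$ and its two neighbors. To *extend* a word is to append a blank cell and move the last flag to it.

A *loader* is a finite automaton that reads $(\mathrm{left}_A(t))_{A\subseteq P}$ in each step $t>t_0$. These lookups depend only on the prompt, $t$, and the order. The loader outputs at most one letter per step and stops after outputting $\triangleleft$. The following lemma then uses the context as a queue, as in [8]. Here the queue is the interval $(m(t),t]$, and its length grows with $t$.

**Lemma 11.** *For every loader and Turing machine $M'$, there is a sampling machine with the following property. Suppose the order is sliding and the loader outputs a word $y$ within steps $\tau,\dots,\tau'$, where $m(\tau')\le\tau$. Then the machine accepts, rejects, or runs forever as $M'$ does on $y$. Under the blocked order, if $M'$ halts after $T'$ steps, the machine stops by step $O(\tau'+T'^2)$.*

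*Proof.* **Reading position $m(t)$.** Define integers
$$\chi_i=0\ \ (i<t_0),\qquad \chi_{t_0}=1,\qquad \chi_{t+1}=\chi_{m(t)}+2\ \ (t\ge t_0).$$
We claim that $\chi_{i+1}-\chi_i\in\{0,1\}$ for all $i$. This is immediate for $i\le t_0$. For $i>t_0$, the difference is $\chi_{m(i)}-\chi_{m(i-1)}$, so the claim follows by induction.

Consequently $\chi_t-\chi_{m(t)}\in\{1,2\}$ for every $t\ge t_0$. It is $1$ at $t=t_0$, and it is $2-(\chi_{m(t)}-\chi_{m(t-1)})$ afterwards.

Let each generated symbol record its *color* $\chi_t\bmod3$ and the parity of its position. Prompt symbols already determine both. If $A$ is the set of symbols whose color differs from that of $z_t$, then $\mathrm{left}_A(t)=z_{m(t)}$. The machine can therefore read $z_{m(t)}$ and compute the next color. By remembering the parity of $m(t-1)$, it also knows whether $m$ has advanced.

**Circulating the configuration.** Each generated symbol carries one cell or is a *filler*. At first, the cells of the initial configuration on $y$ *arrive* from the loader. Afterwards, a cell arrives in step $t$ if $m(t)>m(t-1)$ and $z_{m(t)}$ carries it. The control keeps a first-in, first-out buffer and does the following in each step.

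1. If a cell arrives, add it to the buffer. If it is a last cell and the buffer held at most one cell before, extend the configuration and add the new blank cell as well.
2. If the buffer holds at least two cells, or its only cell is a last cell, remove the oldest cell and emit its update under $F$. Otherwise emit a filler.

The update can be computed: the control remembers the previously removed cell, and the right neighbor, if there is one, is in the buffer. By induction, the buffer holds at most two cells after each step, so the control is finite. An emitted symbol is accepting or rejecting when its cell contains the corresponding state of $M'$.

All cells are emitted at positions greater than $\tau\ge m(\tau')$, so none returns before the loader stops. Since $m$ tends to infinity without skipping a value, every emitted cell arrives exactly once, in order. Once all cells of a configuration have arrived, all cells of the next one are emitted. The machine thus performs successive *sweeps*, each of which possibly extends the configuration and then applies $F$.

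After a step with no arrival, the buffer holds at most one cell. This remains true until the next extension, so the next last cell to arrive causes an extension. Since $t-m(t)\to\infty$, we have $m(t)=m(t-1)$ infinitely often. Hence, unless the machine stops, infinitely many sweeps extend the configuration. Each of these performs a step of $M'$, because the head is not on the new last cell. This proves correctness.

**Time under the blocked order.** Let $\theta_r$ be the step in which the last cell of the $r$-th configuration arrives, so $\theta_0\le\tau'$. The next last cell is emitted at a position between $\theta_r+1$ and $\theta_r+3$. Thus
$$\theta_r+1\le\theta_{r+1}-\big\lceil\sqrt{\theta_{r+1}}\big\rceil\le\theta_r+3.$$
Dividing $\theta_{r+1}-\theta_r$ by $\sqrt{\theta_{r+1}}+\sqrt{\theta_r}$ and using $\theta_r\ge3$ gives
$$\tfrac12\le\sqrt{\theta_{r+1}}-\sqrt{\theta_r}\le2.$$
By the lower bound, $\lceil\sqrt t\rceil$ increases at some step in $(\theta_r,\theta_{r+2}]$. Nothing arrives in that step, so an extension occurs at $\theta_{r+1}$ or $\theta_{r+2}$. Hence $2T'+O(1)$ sweeps suffice. By the upper bound, they end by step $(\sqrt{\tau'}+4T'+O(1))^2$. ∎

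### 5.2 Proof of Lemma 1

Use one-hot embeddings, so that queries, keys, and values can be arbitrary functions of the token. Every query is $1$. The first token $(*,\triangleright)$ has key $\alpha$, and all other tokens have key $\beta$. By Lemma 9, the weights are $1,\eta,\dots,\eta$.

The value vector has one coordinate for each pair $(A,\sigma)$ with $\sigma\in A\subseteq\Sigma$. Fix such a pair and put
$$c(z)=\begin{cases}9&\text{if }z=\sigma,\\ 11&\text{if }z\in A\setminus\{\sigma\},\\ 0&\text{otherwise.}\end{cases}$$
The first token has value $(N+8)\eta$ if $\triangleright\in A$, and $(N-4)\eta$ otherwise. Every other token $(z',z)$ has value $c(z)-c(z')$. From now on, we measure node values in units of $\eta$.

Every node $(l,r]$ with $l\ge1$ has value $c(z_r)-c(z_l)$. This holds at the leaves. At an inner node, the exact sum telescopes to an integer of magnitude at most $11$, so no rounding occurs.

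We claim that, for $r\in L_t$, the node $(0,r]$ has value

- $N+8$ if $z_r\in A$;
- $N$ if $z_r\notin A$ and the latest symbol of $A$ at a position in $L_t\cap(0,r]$ is $\sigma$;
- $N-4$ otherwise.

The claim holds for $r=1$. Passing from $(0,r]$ to its parent $(0,r']$ adds $c(z_{r'})-c(z_r)$. By (2), the possible cases are as follows, and none is a tie.

| $z_r$ | $z_{r'}$ | exact sum | rounded sum |
|---|---|---|---|
| not in $A$ | not in $A$ | $N-4$ or $N$ | unchanged |
| not in $A$ | in $A$ | $N+5$, $N+7$, $N+9$, or $N+11$ | $N+8$ |
| in $A$ | in $A$ | $N+6$, $N+8$, or $N+10$ | $N+8$ |
| $\sigma$ | not in $A$ | $N-1$ | $N$ |
| in $A\setminus\{\sigma\}$ | not in $A$ | $N-3$ | $N-4$ |

This proves the claim. If $z_t\notin A$, the output coordinate is therefore at least $N\eta$ exactly when $\mathrm{left}_A(t)=\sigma$. If $z_t\in A$, then $\mathrm{left}_A(t)=z_t$ is part of the current token. So the current token and the threshold bits determine every lookup. Copy the head output into unused coordinates and apply Lemma 10. A token is accepting or rejecting when its second symbol is. ∎

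### 5.3 Proof of Theorem 2 and Corollary 3

Let $b=\lceil\sqrt t\rceil$, and let $r\in\{1,\dots,b\}$ satisfy $r\equiv t\pmod b$. Under the blocked order,
$$L_t=\{1,\dots,r\}\cup\{r+b,r+2b,\dots,t\}.$$
For $t>t_0$, we thus have $\mathrm{left}_P(t)=\triangleright$ exactly when $r=1$ and $b\ge t_0$. The loader waits for the first such step $\tau$. The step $t_0(t_0-1)+1$ qualifies, so $\tau\le t_0^2$.

Let $b$ now be the block size at step $\tau$. Since $\tau\equiv1\pmod b$ and $\tau\le b^2$, we have $\tau+b-1\le b^2$. The block size is therefore unchanged through step $\tau+b-1$, and
$$\mathrm{left}_P(\tau+i-1)=z_i\qquad(1\le i\le t_0).$$
The loader drops $\triangleright$ and $\diamond$ and outputs $x\triangleleft$. It finishes at $\tau'=\tau+t_0-1=O(n^2)$, and $m(\tau')=\tau'-b<\tau$.

Let $M'$ be $M$ with $\triangleleft$ treated as a blank. Lemmas 11 and 1 give Theorem 2.

For Corollary 3, Theorem 2 shows that all the stated languages are obtained. Conversely, each floating-point operation is a finite table, so a Turing machine computes the next token in time polynomial in the context length. ∎

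### 5.4 Proof of Theorem 4

Under the pairwise order, $L_t$ consists of the positive numbers $\lfloor t/2^j\rfloor$. Define
$$y=z_{\mathrm{odd}(n+2)}\,z_{\mathrm{odd}(n+3)}\cdots z_{\mathrm{odd}(2n+3)}.\tag{3}$$
Every odd number up to $2n+3$ equals $\mathrm{odd}(i)$ for exactly one $i\in\{n+2,\dots,2n+3\}$. Thus $y$ is a permutation of $\triangleright x\triangleleft$ that ends in $\triangleleft$. A Turing machine can recover $x$ from $y$ in polynomial time and $O(n)$ space. Let $M'$ do this and then run $M$.

The separators occupy exactly the even positions of the prompt. Hence
$$\mathrm{left}_{P\setminus\{\diamond\}}(2i)=z_{\mathrm{odd}(i)}\qquad(n+2\le i\le2n+3).$$
A loader that outputs this lookup in every even step produces $y$, with $\tau=2n+4$ and $\tau'=4n+6$. Since $m(\tau')=2n+3<\tau$, Lemmas 11 and 1 prove the first part.

For the second part, $x_1$ is at position $2k+3$, and the hypothesis gives $m(t_0+1)\le2k+3$. While $m(t)\le t_0<t$, we have $\mathrm{left}_P(t)=z_{m(t)}$. The loader takes this symbol in step $t_0+1$ and whenever it changes, and drops $\triangleright$, $\diamond$, and $\square$. Consecutive prompt symbols differ, so it outputs $x\triangleleft$. It finishes with $m(\tau')=t_0<\tau$. This loader does not depend on the order. Apply Lemmas 11 and 1 with the machine $M'$ of Section 5.3. ∎

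## 6 Proofs of results with relative position bias

### 6.1 Proof of Lemma 5

The second head has zero queries and keys, with $\pi_0=\alpha$ and $\pi_1=\beta$. Its weights are $\eta,\dots,\eta,1$. For the coordinate $(A,\sigma)$, let $c$ be $17$ on $\sigma$, $15$ on $A\setminus\{\sigma\}$, and $0$ elsewhere, including on $*$. The token $(z',z)$ has value $c(z')-c(z)$ if this is nonzero, and value $(N-4)\eta$ otherwise.

Since $(N-4)\eta<1/2$, the product $\eta\otimes(N-4)\eta$ is zero. In units of $\eta$, every leaf $i<t$ therefore equals $c(z_{i-1})-c(z_i)$. As before, every node $(l,r]$ with $r<t$ equals $c(z_l)-c(z_r)$ exactly.

Suppose that $z_{t-1},z_t\notin A$, so the last leaf equals $N-4$. Call the latest symbol of $A$ at a position $s\in R_t$ with $s\ge l$ the *outcome* of the node $(l,t]$. Put $B=N$ if the outcome is $\sigma$, and $B=N-8$ if it is another symbol. We claim that the node has value

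- $N-4$ if it has no outcome;
- $B+16$ if it has an outcome and $z_l\in A$;
- $B$ if it has an outcome and $z_l\notin A$.

Passing from $(l,t]$ to its parent $(l',t]$ adds $c(z_{l'})-c(z_l)$. When the first symbol of $A$ is met, the exact sum is $N+13$ for $\sigma$ and $N+11$ otherwise. These round to $N+16$ and $N+8$, as required. The outcome never changes afterwards. The later sums that need rounding are $B+16\pm1$ and $B+16\pm2$, which round to $B+16$, and $B\pm1$, which rounds to $B$. This proves the claim.

Since $z_0=*\notin A$, the output is at least $N\eta$ exactly when $\mathrm{right}_A(t)=\sigma$.

If $z_t$ or $z_{t-1}$ lies in $A$, the current token determines $\mathrm{right}_A(t)$, because $t-1,t\in R_t$. In absolute units, the output still lies in $[-32,32]$: the last leaf does, each further addend has magnitude at most $17\eta$, and $32\oplus17\eta=32$. Lemma 10 completes the proof. ∎

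### 6.2 Proof of Theorem 6

By Lemma 5, it suffices to construct a two-sided sampling machine. Under the pairwise order,
$$R_t=\{t\}\cup\{h_j(t):j\ge1\},\qquad h_j(t)=t-\lceil t/2^j\rceil.$$
The position $h_j(t)$ is nondecreasing in $j$, and it advances by $0$ or $1$ in each step. Moreover,
$$h_j(t)=t-d\quad\Longrightarrow\quad h_{j+1}(t)=h_j(t)+\lfloor d/2\rfloor.\tag{4}$$

**Rounds.** The generated symbols form rounds $r=0,1,\dots$. Round $r$ starts at position $a_r$ with a word of $\ell_r$ cells, followed by fillers. Each symbol records the color $r\bmod3$ and the parity of its position. Initially $a_0=t_0+1$, and the word consists of $\ell_0=2$ blanks. We maintain
$$\ell_{r+1}-\ell_r\in\{0,1\},\qquad 2\ell_r+14\le a_{r+1}-a_r\le6\ell_r+11.\tag{5}$$
Since $a_0\ge4$, these relations imply $a_r\ge\ell_r^2$ by induction.

Fix a round $r$, and assume (5) for the earlier rounds. Write $a=a_r$, $\ell=\ell_r$, and $\bar a=a+\ell-1$. For $t\ge\bar a$, let $\rho(t)$ be the largest element of $R_t\cup\{0\}$ that is at most $\bar a$. Let $\tau_r$ be the first $t\ge\bar a$ with $\rho(t)=a$. The machine will detect $\tau_r$ and start the next round at $a_{r+1}=\tau_r+14$.

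**Step 1: $a+2\ell\le\tau_r\le a+6\ell-3$.** Put $d_j=\lceil a/(2^j-1)\rceil$. Then $2^j(d_j-1)<a+d_j\le2^jd_j$, so $h_j(a+d_j)=a$. Since $d_1=a\ge2\ell$ and $d_j\to1$, there is a largest $j$ with $d_j\ge2\ell$. For this $j$,
$$a\le(2^{j+1}-1)\,d_{j+1}\le3(2^j-1)(2\ell-1),$$
so $d_j\le6\ell-3$. By (4), $h_{j+1}(a+d_j)>\bar a$. Hence $\rho(a+d_j)=a$, which proves the upper bound.

Now put $d=\tau_r-a$. Since $\rho(\bar a)=\bar a>a$, we have $d\ge2$. Also $a=h_i(\tau_r)$ for some $i\ge1$. By (4), $h_{i+1}(\tau_r)=a+\lfloor d/2\rfloor>a$. As $\rho(\tau_r)=a$, this position must exceed $\bar a$, so $d\ge2\ell$. These bounds give the second part of (5) for round $r$.

**Step 2: detecting $\tau_r$.** Let $\bar a\le t\le\tau_r$. The distances $\lceil t/2^j\rceil$, $j\ge0$, decrease from $t$ to $1$, and each is at most twice the next. If $t>\bar a$, one of them therefore lies between $t-\bar a$ and $2(t-\bar a)$. Together with $\rho(\bar a)=\bar a$, this gives
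$$\rho(t)\ge2\bar a-t\ge a-4\ell+1.$$
If $r\ge3$, the two preceding rounds have total length greater than $4\ell$ by (5). So $\rho(t)$ never lies in an earlier round of the current color.

The machine makes the right lookup for the set of all symbols other than fillers of the current color. All positions in $(\bar a,t]$ hold such fillers, so the lookup returns $z_{\rho(t)}$, or $\bot$ if $\rho(t)=0$. The result is a first cell of the current color exactly when $t=\tau_r$.

**Step 3: rewriting the word.** Let $i$ and $d$ be as in Step 1. For $t\ge\tau_r$, all positions $h_j(t)$ with $j>i$ exceed $\bar a$. Until $h_i(t)$ passes $\bar a$, the right lookup for cells of color $r\bmod3$ thus returns $z_{h_i(t)}$. The machine reads the word in order and uses the parity bit to discard repeated readings.

We have $2^{-i}\le d/\tau_r\le6/\ell$, because $\tau_r\ge\ell^2$. For $0\le s\le2\ell$, it follows that
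$$h_i(\tau_r+s)\ge a+s-\lceil s/2^i\rceil\ge a+s-12.$$
The first inequality also gives $h_i(\tau_r+2\ell)\ge a+\ell$. Taking $s=\min\{k+11,2\ell\}$ shows that cell $k$ is first read between steps $\tau_r+k-1$ and $\tau_r+k+11$.

Cell $k$ of the next word is computed in step $a_{r+1}+k-2=\tau_r+k+12$. By then the old cell $k+1$, if it exists, has been read. A buffer of $15$ cells therefore suffices to write the next word without gaps. In each round, the machine can thus apply any finite-state left-to-right rewriting that looks one cell ahead and appends at most one cell.

**Step 4: loading the input.** For $k\ge1$, call the steps $2^k(n+2)\le t<2^{k+1}(n+2)$ the $k$-th *pass*. During this pass, the largest prompt position in $L_t$ is $\nu=\lfloor t/2^k\rfloor$, and
$$\mathrm{left}_P(t)=z_\nu,\qquad \mathrm{left}_{P\setminus\{\diamond\}}(t)=z_{\mathrm{odd}(\nu)}.$$
The first lookup changes exactly when $\nu$ does, including between passes. Each pass therefore delivers the word $y$ of (3), one letter every $2^k$ steps. The machine recognizes the first letter of a pass: it comes in step $t_0+1$ or follows $\triangleleft$.

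The control has a one-letter register and a flag. The first letter of a pass is marked as such, overwrites the register, and sets the flag. Any other letter is stored if the flag is set and the register is empty. Otherwise it is dropped and the flag is cleared.

At each step $\tau_r$, the machine takes the letter in the register, if there is one. The ensuing rewriting erases the word if the letter is marked, writes the letter into the first blank cell, and appends a blank if none remains. The word is thus always a prefix of $y$ followed by blanks, and $\ell_r\le n+3$. Loading ends when $\triangleleft$ is written.

By Step 1, consecutive steps $\tau_r$ are at most $6n+29$ apart during loading. In the first pass with $2^k\ge6n+31$, every letter is therefore taken before the next one arrives. Hence loading ends by step $O(n^2)$.

**Step 5: running the machine.** The next round places the initial state of $M'$ on the first cell, where $M'$ is the machine of Section 5.4 that decodes $y$ and runs $M$. Each later round applies $F$, after extending the word if the head is on its last cell. By (5), one step of $M'$ costs $O(S)$ tokens, and $O(n)$ tokens during decoding. The total is $O(TS)+n^{O(1)}$. The characterization of $\mathsf P$ follows as in Corollary 3. ∎

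### 6.3 Proof of Theorem 7

We summarize a context of length $t$ so that the summary determines the next token and can be updated when a token is appended. All hidden vectors and scalars range over finite sets, even if infinities and NaN occur.

The summary stores the hidden vectors of the last $D+1$ positions in every block. Call the remaining positions *old*. Their hidden vectors never change, and they receive the bias $\pi_D$ from all later queries. For each head, the summary also stores:

- for every possible query $\mathbf q$, the largest score of an old position;
- for every pair $(\mathbf q,\mu)$, the partial sums of the normalizer over old positions;
- for every triple $(\mathbf q,\mu,Z)$, the partial sums of the output over old positions.

Under the left-to-right order, each entry needs one partial sum. Under the aligned order, we store $t$ and the sums of the $O(\log t)$ maximal intervals of the form $(k2^j,(k+1)2^j]$ that consist of old positions. These intervals are nodes, with unchanged subtrees, of every later tree.

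Given a new token, we process the blocks in order. In each head, we compute the query, then $\mu$, then $Z$, and then the output, selecting the matching entry each time. Finally, we add the position that has become old to every entry. This updates the summary.

If all sums are left-to-right, there are finitely many summaries. A finite automaton reading $x$ computes the summary of its prompt, which determines whether generation ends in acceptance. The accepted language is therefore regular.

In general, the summary has $O(\log t)$ bits. For large $n$, two different words $u,u'\in\{0,1\}^n$ give the same summary after their letters have been read. Let $u^R$ be the reversal of $u$. The transformer then treats $uu^R$ and $u'u^R$ alike, although only the first is a palindrome. ∎

## 7 Discussions

The unbounded memory in our constructions is the context itself. The addresses come from the index arithmetic of the summation routine, which exact addition would hide from the model. An upper bound for finite-precision transformers therefore has to account for the summation order.

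The constructions depend on exact rounding behavior and on subnormal numbers, and we do not suggest that training finds them. Our orders are also idealized. Kernels that round chunk boundaries to a tile size, or that fuse several additions, need their own analysis.

Two quantitative questions remain. We do not know whether pairwise summation allows polynomial slowdown with no position bias at all. We also do not know whether the slowdown $S^\varepsilon$ of [9], which uses an encoding that depends on $S$, can be achieved in our setting.

## 8 Conclusion

A single transformer of fixed size and precision can be Turing complete without positional encoding. Under blocked summation, one softmax head suffices at all lengths, and polynomially long chains of thought give exactly $\mathsf P$. Under left-to-right summation, the same architecture accepts only regular languages.

## References

[1] S. Bhattamishra, A. Patel, and N. Goyal. On the computational power of transformers and its implications in sequence modeling. *CoNLL*, 2020.

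[2] M. Brösamle and S. Eckstein. The expressive power of low precision softmax transformers with (summarized) chain-of-thought. arXiv:2605.18079, 2026.

[3] G. Cui, Z. Wei, and K. He. Position: The Turing-completeness of autoregressive transformers relies heavily on context management. arXiv:2605.19514, 2026.

[4] T. Dao, D. Haziza, F. Massa, and G. Sizov. Flash-Decoding for long-context inference. Blog post, 2023.

[5] N. J. Higham. *Accuracy and Stability of Numerical Algorithms*. SIAM, second edition, 2002.

[6] IEEE standard for floating-point arithmetic. IEEE Std 754-2019.

[7] H. Jiang, M. Hahn, G. Zetzsche, and A. W. Lin. Softmax transformers are Turing-complete. Preprint, 2025.

[8] Q. Li and Y. Wang. Constant bit-size transformers are Turing complete. arXiv:2506.12027, 2025.

[9] Q. Li and Y. Wang. Efficient Turing machine simulation with transformers. arXiv:2512.00003, 2025.

[10] Z. Li, H. Liu, D. Zhou, and T. Ma. Chain of thought empowers transformers to solve inherently serial problems. *ICLR*, 2024.

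[11] W. Merrill and A. Sabharwal. The expressive power of transformers with chain of thought. *ICLR*, 2024.

[12] S. Park, Y. Park, and G. Hwang. On the expressive power of floating-point transformers. arXiv:2601.16450, 2026.

[13] Y. Park, G. Hwang, W. Lee, and S. Park. Expressive power of ReLU and step networks under floating-point operations. arXiv:2401.15121, 2024.

[14] J. Pérez, J. Marinković, and P. Barceló. On the Turing completeness of modern neural network architectures. *ICLR*, 2019.

[15] Y. Qiao, L. Yu, R. Qiu, and X.-S. Gao. On the Turing completeness of transformers and agents. arXiv:2609.20335, 2026.

[16] C. Raffel et al. Exploring the limits of transfer learning with a unified text-to-text transformer. *Journal of Machine Learning Research*, 21, 2020.

[17] P. Xie, Y. Gao, Y. Wang, and J. Xue. Revealing floating-point accumulation orders in software/hardware implementations. *USENIX ATC*, 2025.

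[18] P. Yin and X.-S. Gao. Turing equivalence and characterizing P with chain of continuous thought softmax transformers. arXiv:2612.05083, 2026.
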